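\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Stability and Domains of Attraction for Discrete-time SIS Processes on Hypergraphs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Liang, Cui and Liu gave sufficient conditions for healthy, bistable and endemic behavior of the discrete-time mean-field Susceptible-Infected-Susceptible (SIS) process on a directed hypergraph, together with explicit domains of attraction. We give a short proof of this single-virus analysis for all hyperedge orders at once. As in their work, the pairwise graph is strongly connected and the sampling period is bounded in terms of the rates. For endemic equilibria, monotonicity reduces the problem to the sign of the drift along one line. On the ray through the equilibrium the drift factors, and this one identity settles both the bistable and the endemic regime. The only outside result used beyond elementary calculus is the Perron--Frobenius theorem for matrices. The argument also removes the irreducibility assumption on the higher-order tensors, quantifies the smallness condition of the endemic regime, and gives domains of attraction containing the original ones. Two printed formulations, a spectral condition and the center of the endemic domain, are false as written and are proved in corrected form.

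\section{Introduction}

Group interactions change the qualitative behavior of contagion. On a strongly connected graph, one threshold decides whether the mean-field SIS process dies out or approaches a unique endemic state \cite{LY,Mei}. On a hypergraph, the healthy state and an endemic state can be stable together \cite{Iacopini}. One then wants to know which parameters produce which behavior, and which initial conditions lead to which equilibrium.

Cisneros-Velarde and Bullo \cite{CB} found sufficient conditions for the healthy, bistable and endemic regimes in continuous time. Their proof uses an auxiliary fixed-point map, Metzler matrices, linearization and matrix measures. Liang, Cui and Liu \cite{LCL} carried the three regimes over to discrete time and added explicit domains of attraction. This bifurcation analysis is the main result of \cite{LCL}. It consists of their Propositions 1--3 and Theorems 1--3, with extensions to arbitrary order in Propositions 8--10 and Theorems 5--6. Their proof imports several parts of \cite[Theorem 5.1]{CB}, expands the error dynamics into tensors, and applies a theorem of Cui, Zhang, Jard\'on-Kojakhmetov and Cao on polynomial systems \cite[Theorem 3]{CZJC}. We know of no simpler treatment in the literature.

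Our tools come from the theory of monotone systems. Certifying attraction by points or paths at which a monotone system decays is a known method \cite{RW,DIRR,FBJ}, and comparison with multiples of a fixed point goes back to Krasnosel'skii \cite{Kras}. The continuous-time hypergraph model is known to be monotone \cite{CLJC}, and order arguments for the discrete-time pairwise model appear in \cite{PVM,LCLB}. Monotone iteration toward an endemic state, and the starting points we use for it, are found in \cite{Mei,CB}.

The contribution of this paper is twofold. (1) We prove the whole analysis from a sign test along a line (Lemma \ref{line}), a factorization of the drift (Lemma \ref{ray}), and a one-step bound at the healthy state (Lemma \ref{healthy}). No fixed-point theorem, Hurwitz criterion, linearization theorem or result about tensors is needed. (2) The same proof yields more. In the bistable regime it gives an endemic domain of attraction that can be written down without computing the equilibrium. In the endemic regime it gives an explicit bound on the admissible higher-order rates.

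Our Propositions 1--3 and Theorems 1--3 are numbered as in \cite{LCL}, but each holds for arbitrary order. The Appendix matches the statements and justifies the corrections. The bi-virus extension and the parameter learning method of \cite{LCL} are not considered.

\textit{Notations:} We write $\cN=\{1,\dots,n\}$ with $n\ge2$, and $Q=[0,1]^n$. For vectors, $x\le y$ and $x\ll y$ mean that $x_i\le y_i$ and $x_i<y_i$, respectively, for every $i$. The norm is $\|x\|=\max_i|x_i|$, and $\rho$ is the spectral radius. The vectors $\one$ and $\zero$ have all entries equal to one and zero.

\section{Preliminaries and Model Setup}

We first recall the model and then prove the lemmas on which the analysis rests.

\subsection{Network Model}

Each hyperedge has one tail and at most $d$ heads, where $d\ge2$. The heads $j_1,\dots,j_m$ jointly infect the tail $i$ at rate $\beta_{ij_1\dots j_m}$, and repeated indices are allowed. A hyperedge is \emph{higher-order} if $m\ge2$. Put
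\[
f_{im}(x)=\sum_{j_1,\dots,j_m}\beta_{ij_1\dots j_m}x_{j_1}\cdots x_{j_m},\qquad
f_i=\sum_{m=1}^d f_{im},\qquad b_{im}=f_{im}(\one).
\]
With curing rates $\delta_i$ and sampling period $h>0$, the system is
\begin{equation}\label{sys}
x(t+1)=F(x(t)),\qquad F(x)=x+hg(x),\qquad g_i(x)=-\delta_ix_i+(1-x_i)f_i(x).
\end{equation}
We call $g$ the \emph{drift}, and write $\cB=[\beta_{ij}]$ and $\cD=\mathsf{diag}(\delta_1,\dots,\delta_n)$. The assumptions are those of \cite{LCL}. The first two are in force throughout.

\begin{assumption}
$x(0)\in Q$.
\end{assumption}
\begin{assumption}
All $\delta_i$ are positive, all infection rates are nonnegative, and $\cB$ is irreducible.
\end{assumption}
\begin{assumption}
(a) $h\delta_i\le1$ and $hf_i(\one)\le1$ for every $i$. (b) $h(\delta_i+f_i(\one))<1$ for every $i$.
\end{assumption}

Assumption 3b implies 3a. Under 3a we have $F(Q)\subseteq Q$, because
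\begin{equation}\label{convex}
F_i(x)=x_i(1-h\delta_i)+(1-x_i)\,hf_i(x)
\end{equation}
is a convex combination of two numbers in $[0,1]$. The equilibrium $\zero$ is the \emph{healthy state}. Every other equilibrium in $Q$ is \emph{endemic}.

The Perron--Frobenius theorem states that the spectral radius of an irreducible nonnegative matrix is a positive eigenvalue with strictly positive left and right eigenvectors \cite[Theorem 8.4.4]{HJ}. Fix $R$ and $v$ with
\[
R=\rho(\cD^{-1}\cB),\qquad \cB v=R\cD v,\qquad v\gg\zero,\qquad \|v\|=1 .
\]
Under 3a, the matrix $I-h\cD+h\cB$ is nonnegative and irreducible, and it sends $v$ to $v+h(R-1)\cD v$. Pairing with its left Perron vector shows that $\rho(I-h\cD+h\cB)-1$ has the sign of $R-1$. We may therefore state the thresholds of \cite{LCL} in terms of $R$.

An equilibrium $\bar x$ \emph{attracts $K\subseteq Q$ exponentially} if, for some $C$ and some $q\in(0,1)$,
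\begin{equation}\label{exp}
\|x(t)-\bar x\|\le Cq^t\|x(0)-\bar x\|\qquad\text{for all }t\ge0,\ x(0)\in K.
\end{equation}
It is \emph{exponentially stable} if this holds for a neighborhood of $\bar x$ in $Q$. We add \emph{with domain of attraction $\Omega$} if it also holds for every compact $K\subseteq\Omega$. Since $F$ is Lipschitz on $Q$, estimate \eqref{exp} passes from an iterated image $F^T(K)$ back to $K$, with the same $q$. In particular, the local rate $q$ serves for every compact $K\subseteq\Omega$.

\subsection{Comparison lemmas}

\begin{lemma}\label{order}
Under Assumption 3b, the following statements hold.
\begin{itemize}
\item[i)] If $x\le x'$ in $Q$, then $F(x)\le F(x')$.
\item[ii)] If $x(0)\ne\zero$, then $x(n-1)\gg\zero$. Every endemic equilibrium lies in $(0,1)^n$.
\item[iii)] If $a\in Q\setminus\{\zero\}$ and $g(a)\ge\zero$, then $F^t(a)$ increases to an endemic equilibrium.
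\end{itemize}
\end{lemma}
\begin{proof}
For all $x,x'$,
\begin{equation}\label{diff}
F_i(x')-F_i(x)=\bigl(1-h\delta_i-hf_i(x)\bigr)(x_i'-x_i)+h(1-x_i')\bigl(f_i(x')-f_i(x)\bigr).
\end{equation}
Both terms are nonnegative when $x\le x'$ in $Q$, which gives i).

By \eqref{convex}, $F_i(x)>0$ if $x_i>0$ or $(\cB x)_i>0$. As $\cB$ is irreducible, a nonempty support grows at every step until it equals $\cN$. Also, $x_i=1$ forces $g_i(x)=-\delta_i\neq0$. This gives ii).

In iii) we have $a\le F(a)$, so the trajectory increases by i). It is bounded, and its limit is a fixed point by continuity.
\end{proof}

\begin{lemma}\label{healthy}
Let Assumption 3a hold, and let $u\gg\zero$ and $\theta\in(0,1)$. Suppose that $f(x)\le\theta s\cD u$ whenever $x\in Q$, $s\in[0,1]$ and $x\le su$. Then $\zero$ is exponentially stable with domain of attraction $\{x\in Q:x\le u\}$. A suitable $\theta$ exists if $f(u)\ll\cD u$.
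\end{lemma}
\begin{proof}
If $x\le su$, then $F(x)\le(I-h\cD)x+hf(x)\le qsu$, where $q=1-h(1-\theta)\min_i\delta_i$. Iterate this, starting from $s=\max_i x_i(0)/u_i$. The last assertion follows from $f(x)\le f(su)\le sf(u)$.
\end{proof}

Now let $\bar x\in(0,1)^n$ be an equilibrium and let $w\gg\zero$. Let $\gamma(s)$ be the point $\bar x+sw$ with each coordinate truncated to $[0,1]$, and put
\[
\kappa_i(s)=-g_i(\gamma(s))/s .
\]
Near $s=0$ there is no truncation, and $g_i(\gamma(s))$ is a polynomial vanishing at $0$. Hence $\kappa_i$ extends continuously to $\mathbb R$. Call $s$ \emph{inward} if $\kappa_i(s)>0$ for every $i$ with $\bar x_i+sw_i\in[0,1]$. For $s\neq0$, this says that the drift points toward $\bar x$ in every untruncated coordinate.

\begin{lemma}[Line test]\label{line}
Let Assumption 3b hold, and let $J\ni0$ be an interval of inward points. Then $\bar x$ is exponentially stable with domain of attraction $\{x\in Q:(x_i-\bar x_i)/w_i\in J\text{ for all }i\}$.
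\end{lemma}
\begin{proof}
Define $q_i$ by
\begin{equation}\label{qi}
F_i(\gamma(s))=\bar x_i+q_i(s)\,sw_i .
\end{equation}
If coordinate $i$ is untruncated, then $q_i(s)=1-h\kappa_i(s)/w_i$, and this formula extends $q_i$ continuously to $s=0$. If it is truncated, then $q_i(s)<1$ because $F_i(\gamma(s))\in[0,1]$. So $s$ is inward exactly when $\max_iq_i(s)<1$, and we may enlarge $J$ to an open interval.

Take a compact interval $J'\subset J$ with $0$ in its interior, and $q\in(0,1)$ such that all $q_i\le q$ on $J'$. Suppose that $x\in Q$ and $\bar x+sw\le x\le\bar x+s'w$, where $s\le0\le s'$ lie in $J'$. Then $\gamma(s)\le x\le\gamma(s')$, so
\[
\bar x+qsw\le F(\gamma(s))\le F(x)\le F(\gamma(s'))\le\bar x+qs'w .
\]
Iterating from the smallest such box containing $x(0)$ gives \eqref{exp} with $C=\max_iw_i/\min_iw_i$. These boxes cover a neighborhood of $\bar x$ and, for suitable $J'$, any compact subset of the stated domain.
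\end{proof}

In the direction $w=\bar x$ the test can be carried out in closed form. Let $\sigma_0=0$ and $\sigma_m(\lambda)=1+\lambda+\dots+\lambda^{m-1}$, and put
\begin{equation}\label{psi}
\psi_i(\lambda)=\sum_{m=1}^d f_{im}(\bar x)\bigl(\bar x_i\sigma_m(\lambda)-\sigma_{m-1}(\lambda)\bigr).
\end{equation}
The pairwise term $m=1$ is the positive constant $\bar x_i(\cB\bar x)_i$.

\begin{lemma}[Ray test]\label{ray}
Let Assumption 3b hold, and let $\Lambda\subseteq(0,\infty)$ be an interval containing $1$. Suppose that $\psi_i(\lambda)>0$ whenever $\lambda\in\Lambda$ and $\lambda\bar x_i\le1$. Then $\bar x$ is exponentially stable with domain of attraction $\{x\in Q:x_i/\bar x_i\in\Lambda\text{ for all }i\}$.
\end{lemma}
\begin{proof}
Homogeneity of $f_{im}$ and the equilibrium equation $\delta_i\bar x_i=(1-\bar x_i)f_i(\bar x)$ give
\begin{equation}\label{factor}
g_i(\lambda\bar x)=\lambda\sum_{m=1}^d f_{im}(\bar x)\bigl[\bar x_i(1-\lambda^m)-(1-\lambda^{m-1})\bigr]=\lambda(1-\lambda)\psi_i(\lambda).
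\end{equation}
Take $w=\bar x$ and $s=\lambda-1$. Without truncation, $\kappa_i(s)=\lambda\psi_i(\lambda)$. Truncation occurs only for $s>0$, and it can only lower $g_i$ in an untruncated coordinate $i$. So $\kappa_i(s)\ge\lambda\psi_i(\lambda)>0$ in every untruncated coordinate, and Lemma \ref{line} applies.
\end{proof}

\section{Analytical Results}

Propositions 1--3 establish the three regimes. Theorems 1--3 give the agent-by-agent conditions and the explicit radii.

Define the matrix $M$ by $M_{ij}=\beta_{ij}+\sum_{m=2}^d\sum_{j_2,\dots,j_m}\beta_{ijj_2\dots j_m}$.

\begin{proposition}\label{p1}
Under Assumption 3a, if $\rho(\cD^{-1}M)<1$, then the healthy state is exponentially stable with domain of attraction $Q$.
\end{proposition}
\begin{proof}
The matrix $M\ge\cB$ is irreducible, and $f(x)\le Mx$ on $Q$. Apply Lemma \ref{healthy} with $\theta=\rho(\cD^{-1}M)$ and a Perron vector $u\ge\one$ of $\cD^{-1}M$.
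\end{proof}

The other two regimes correspond to two reasons for \eqref{psi} to be positive. In the first, its higher-order terms are nonnegative. In the second, they are small.

\begin{proposition}[Bistability]\label{p2}
Let Assumption 3b hold. Let $S\subseteq\cN$ be a nonempty set containing the tail of every higher-order hyperedge, let $z$ be its indicator vector, and put $c=(d-1)/d$. Suppose that $R<1$ and
\begin{equation}\label{bist}
f_i(cz)\ge(d-1)\delta_i\qquad\text{for all }i\in S.
\end{equation}
Then the healthy state is exponentially stable, and $Q$ contains exactly one equilibrium $\bar x\ge cz$. It satisfies $\bar x\gg\zero$ and is exponentially stable with domain of attraction $\{x\in Q:x\ge cz\}$.
\end{proposition}
\begin{proof}
For small $\varepsilon>0$ we have $f(\varepsilon v)=\varepsilon R\cD v+O(\varepsilon^2)\ll\varepsilon\cD v$. So the healthy state is exponentially stable by Lemma \ref{healthy}.

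Condition \eqref{bist} says that $g_i(cz)\ge0$ for $i\in S$, while $g_i(cz)=f_i(cz)\ge0$ for $i\notin S$. By Lemma \ref{order}, $F^t(cz)$ increases to an equilibrium $\bar x\in(0,1)^n$.

For $\lambda\ge1$ the last summand of $\sigma_m$ is the largest, so $\sigma_{m-1}\le\frac{m-1}{m}\sigma_m\le c\,\sigma_m$. Terms with $m\ge2$ occur in \eqref{psi} only for $i\in S$, where $\bar x_i\ge c$. They are therefore nonnegative, and Lemma \ref{ray} applies with $\Lambda=[1,\infty)$. Thus $\bar x$ is exponentially stable and $F^t(\one)\to\bar x$.

Every trajectory with $x(0)\ge cz$ lies between $F^t(cz)$ and $F^t(\one)$. These trajectories thus reach, at a common time, the neighborhood of $\bar x$ on which \eqref{exp} holds. This gives the domain of attraction, and with it uniqueness.
\end{proof}

\begin{proposition}\label{p3}
Let Assumption 3b hold and let $R>1$. Put $\eta=(1-1/R)\min_iv_i$, which depends only on $\cB$ and $\cD$. Suppose that
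\begin{equation}\label{small}
\sum_{m=2}^d(m-1)\eta^{-m}b_{im}<b_{i1}\qquad\text{for all }i\in\cN.
\end{equation}
Then the healthy state is unstable, and there is exactly one endemic equilibrium $\bar x$. It satisfies $\bar x\gg\zero$ and is exponentially stable with domain of attraction $Q\setminus\{\zero\}$.
\end{proposition}
\begin{proof}
For $a=(1-1/R)v$ we have $g_i(a)\ge\delta_ia_i\bigl((1-a_i)R-1\bigr)\ge0$. Lemma \ref{order} gives an equilibrium $\bar x\ge a\ge\eta\one$. If $0<\lambda\bar x_i\le1$, then $\lambda\le1/\eta$, and hence
\[
\psi_i(\lambda)\ge\eta^2b_{i1}-\sum_{m=2}^d(m-1)\eta^{2-m}b_{im}>0 .
\]
Lemma \ref{ray} with $\Lambda=(0,\infty)$ gives the domain $(0,1]^n$. By Lemma \ref{order} ii), $F^{n-1}$ maps each compact subset of $Q\setminus\{\zero\}$ to a compact subset of $(0,1]^n$, so the domain extends to $Q\setminus\{\zero\}$. Uniqueness of $\bar x$ and instability of $\zero$ follow.
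\end{proof}

\begin{remark}
Since $b_{i1}>0$, condition \eqref{small} holds for all sufficiently small higher-order rates. For $d=2$ it reads $\sum_{j,k}\beta_{ijk}<\eta^2\sum_j\beta_{ij}$. The use of $\bar x$ as a weight comes from \cite{CB,LCL}, and $-\psi_i(1)$ is the Jacobian--vector product computed in the proof of \cite[Proposition 9]{LCL}. Keeping the whole polynomial $\psi_i$ replaces both the spectral argument used there for bistability and the state-dependent matrix used for the endemic regime.
\end{remark}

The next results use the direction $\one$. None of them assumes that a higher-order tensor is irreducible.

\begin{theorem}\label{t1}
Let Assumption 3a hold, and suppose that $\delta_i>b_{i1}$ for all $i$. Let $r_i$ be the positive root of $\sum_{m=1}^db_{im}r^{m-1}=\delta_i$, with $r_i=\infty$ if there is none. Then the healthy state is exponentially stable with domain of attraction $\{x\in Q:\|x\|<\alpha_1\}$, where $\alpha_1=\min_ir_i$. If $\delta_i>f_i(\one)$ for all $i$, this domain is $Q$.
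\end{theorem}
\begin{proof}
For $0<r<\alpha_1$ we have $f(r\one)\ll r\cD\one$, so Lemma \ref{healthy} applies with $u=r\one$. If $\delta_i>f_i(\one)$, then $r_i>1$.
\end{proof}

For an endemic equilibrium $\bar x$, write $\ell_i=\sum_j\partial_jf_i(\bar x)$.

\begin{theorem}\label{t2}
Let Assumption 3a hold, and let $\bar x\ge\frac23\one$ be an endemic equilibrium with $\delta_i>(1-\bar x_i)\ell_i$ for all $i$. Then $\bar x$ is exponentially stable. If also $\bar x_i<1-b_{i1}/\ell_i$ for all $i$, then so is the healthy state.
\end{theorem}
\begin{proof}
The equilibrium equation and $\bar x_i\ge\frac23$ give $2h\delta_i\le hf_i(\bar x)\le1$. Hence $|1-h\delta_i-hf_i(\bar x)|\le1-h\delta_i$. Identity \eqref{diff} now yields, as $x\to\bar x$,
\[
|F_i(x)-\bar x_i|\le\bigl(1-h\delta_i+h(1-\bar x_i)\ell_i+o(1)\bigr)\|x-\bar x\| .
\]
On a small ball around $\bar x$ these factors are at most some $q<1$, which gives \eqref{exp}. The additional condition implies $\delta_i>(1-\bar x_i)\ell_i>b_{i1}$, so Theorem \ref{t1} applies.
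\end{proof}

\begin{theorem}\label{t3}
Let Assumption 3b hold, and let $\bar x$ be an endemic equilibrium with
\begin{equation}\label{row}
\delta_i>(1-\bar x_i)\ell_i-f_i(\bar x)\qquad\text{for all }i\in\cN .
\end{equation}
\begin{itemize}
\item[i)] For $w=\one$, the point $0$ is inward. If $J$ is the largest interval of inward points containing $0$, then $\bar x$ is exponentially stable with domain of attraction $\{x\in Q:x_i-\bar x_i\in J\text{ for all }i\}$.
\item[ii)] Write $F(\bar x+y)-\bar x=\sum_{k=1}^{d+1}\cG_ky^k$ with any choice of coefficient tensors. Let $G_{ik}$ be the sum of the absolute values of the entries of $\cG_k$ with first index $i$. Then $\sum_kG_{ik}p^{k-1}=1$ has a unique positive root $p_i$, and the domain in i) contains $\{x\in Q:\|x-\bar x\|<\alpha_2\}$, where $\alpha_2=\min_ip_i$.
\end{itemize}
\end{theorem}
\begin{proof}
Condition \eqref{row} says that $\kappa_i(0)=\delta_i+f_i(\bar x)-(1-\bar x_i)\ell_i$ is positive. So i) is Lemma \ref{line}.

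Since $F$ preserves order, $\cG_1$ is nonnegative and $G_{i1}=1-h\kappa_i(0)<1$. Since $F_i$ is not affine, some $G_{ik}$ with $k\ge2$ is positive. Hence $p_i$ exists and is unique. For $0<|s|<\alpha_2$, the bound $\|\gamma(s)-\bar x\|\le|s|$ and \eqref{qi} give $|q_i(s)|\le\sum_kG_{ik}|s|^{k-1}<1$. So $s$ is inward.
\end{proof}

\begin{remark}
The last inequality is the absolute row-sum estimate in the proof of \cite[Theorem 3]{CZJC}, and Lemma \ref{healthy} with $u=r\one$ is its one-sided form. Applied at every point of the ball, it gives the radius $\alpha_2$ directly, and we claim no novelty for it. In Theorem \ref{t3} it serves only to compare the two domains. The domain in i) is obtained without the tensors $\cG_k$, and it cannot be improved by requiring the max norm to decrease. Indeed, if $s\ne0$ is not inward, then \eqref{qi} shows that $x=\gamma(s)$ satisfies $\|F(x)-\bar x\|\ge|s|=\|x-\bar x\|$.
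\end{remark}

\section{Numerical example}

Take $n=3$, $d=2$, $h=1/20$, $\delta_i=3$ and $f_i(x)=x_j+x_k+8x_jx_k$, where $\{i,j,k\}=\{1,2,3\}$. Assumption 3b holds and $R=2/3$. On the diagonal,
\[
g_i(r\one)=-r(4r-1)(2r-1),
\]
so $\zero$, $\frac14\one$ and $\bar x=\frac12\one$ are equilibria. Condition \eqref{bist} holds with $S=\cN$, and the system is bistable.

At $\bar x$, the tensors of \cite{LCL} have absolute row sums $1-h$, $14h$ and $8h$. The resulting radius is $\alpha_2=(\sqrt{57}-7)/8\approx0.069$, which corresponds roughly to the cube $(0.431,0.569)^3$. The line test gives $\kappa_i(s)=(1+2s)(1+4s)$ for $|s|\le\frac12$, and hence $J=(-\frac14,\infty)$. By Theorem \ref{t3}, the whole cube $(\frac14,1]^3$ is attracted to $\bar x$. The endpoint is sharp because $\frac14\one$ is an equilibrium.

\section{Conclusions}

Under Assumption 3b the SIS map preserves order, so a box around an endemic equilibrium shrinks as soon as its two extreme corners move inward. Moving the corners along the ray through the equilibrium gives the bistable and endemic regimes from the single identity \eqref{factor}. Moving them in the direction $\one$ gives an explicit domain of attraction. The results under the weaker Assumption 3a follow from one-step bounds. As in \cite{LCL}, the conditions are sufficient and do not cover all parameter values.

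\section{Appendix}

Nothing in this appendix is used in the proofs above.

\subsection{Correspondence with the statements of \cite{LCL}}

Section 3 of \cite{LCL} is the case $d=2$, with $\mathcal H=[\beta_{ijk}]$ symmetric in $j,k$. Section 6 is the case $d=n-1$. There, $z$ and $\tilde z$ are indicator vectors of tails of higher-order hyperedges.

\begin{itemize}
\item The hypothesis $(2\cD^{-1}\cB z+\cD^{-1}\mathcal Hz^2)_i\ge4$ of their Proposition 2 is \eqref{bist} with $d=2$. The hypothesis $\tilde\theta\ge n-1$ of their Proposition 9 says that $f_i(c\tilde z)\ge(d-1)\delta_i$ for all $i$. It implies \eqref{bist} with $S=\cN$.
\item Their Propositions 3 and 10 follow from Proposition \ref{p3}. Global stability necessarily refers to $Q\setminus\{\zero\}$. The constant $C$ in \eqref{exp} cannot be uniform on that set, since $F$ is continuous and fixes $\zero$.
\item Their Theorems 1 and 5 follow from Theorem \ref{t1}. Their equation for the radius is $1-h\delta_i+h\sum_mb_{im}r^{m-1}=1$. For $d=2$ it gives $\alpha_1=\min_i(\delta_i-b_{i1})/b_{i2}$.
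\item Both parts of their Theorem 2 follow from Theorem \ref{t2}, since $\ell_i=\sum_j(\beta_{ij}+2\sum_k\beta_{ijk}\bar x_k)$ for $d=2$.
\item Their Theorems 3 and 6 assume \eqref{row} and follow from Theorem \ref{t3} ii). For $d=2$,
\[
p_i=\frac{-G_{i2}+\sqrt{G_{i2}^2-4G_{i3}(G_{i1}-1)}}{2G_{i3}} .
\]
\end{itemize}

\subsection{Corrections}

\emph{The endemic domain.} Theorems 3 and 6 of \cite{LCL} print the domain as a bound on $\max_i|x_i(0)|$. Such a set contains the equilibrium $\zero$ and cannot be attracted to $\bar x$. Their proofs concern the error $x-\bar x$, and we have centered the ball accordingly. We have also taken the tensors to be the actual coefficients of the error dynamics. This restores the pairwise term $-h\widetilde{\cB}$, which appears in their $\mathcal K_2$ but is missing from their displayed $\cG_2$. It also reads $\overline{\mathcal K}_3$ as the absolute row sum of $\mathcal K_3$.

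\emph{The spectral condition.} Propositions 1 and 8 of \cite{LCL} contract the higher-order tensors with $z$ or $\tilde z$. Our matrix $M$ contracts them with $\one$, as in \cite[Theorem 5.1]{CB}. The conditions coincide when the indicator equals one at every head of a higher-order hyperedge. In general the printed condition is not sufficient. Take $n=3$, $\delta_i=1$, $h=1/10$ and
\[
f_1(x)=\tfrac13(x_2+x_3)+7x_2x_3,\qquad f_2(x)=f_3(x)=x_1 .
\]
Assumptions 2 and 3b hold, $z=(1,0,0)^\top$ and $\mathcal Hz=0$. Thus $\rho(\cD^{-1}\cB+\cD^{-1}\mathcal Hz)=\sqrt{2/3}<1$. However, $(\frac12,\frac13,\frac13)^\top$ is an equilibrium, so the healthy state is not globally attracting.

\end{document}
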